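# Learning Piecewise Smooth Manifolds: The Price of Creases and Corners

Claude

*Autonomous unpublished manuscript*

***Abstract*—We observe $n$ noiseless samples, with density bounded above and below, from a closed $d$-dimensional manifold in $\mathbb{R}^D$, $d\ge2$. The manifold is locally a Lipschitz graph glued from at most $m\ge2$ sheets with bounded first and second derivatives. No regularity, separation or minimum angle is required of its creases. We prove that the minimax rate in two-sided $L^p$ distance is $n^{-2/d}$ for every $1\le p<d$, as if there were no creases. For $m\ge3$ this fails for every $p>d$. When the slopes are at most $1/2$, or $m\ge d+2$, we determine the rate for all $p$ up to logarithms. In particular, for slopes at most $1/2$ and $m\le d+1$, the Hausdorff rate is exactly $(\log n/n)^{2/(d+m-2)}$. For $d\ge3$ we also construct, in expected time $O(Dn\log n)$, a $(d+1)$-sparse code with mean squared error $O(n^{-4/d})$. It applies to the Z manifold of Liao, Maggioni and Vigogna, for which their exponent is $3/d$. No constant depends on $D$.**

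## I. Introduction

Let $X_n=\{x_i\}_{i=1}^n$ be independent samples from a probability measure $\rho$ on a $d$-dimensional set $\mathcal M\subset\mathbb R^D$. Most guarantees for learning $\mathcal M$ require positive reach, which a single crease destroys. Liao, Maggioni and Vigogna [1], [2] developed adaptive Geometric Multi-Resolution Analysis (GMRA) to handle such sets. Their leading example is the Z manifold, the product of a Z-shaped curve and a cube. For $d\ge4$ its regularity index is $s=3(d-2)/(2(d-3))$, so Theorem 1 of [1] bounds the Mean Squared Error (MSE) by a multiple of
$$(\log n/n)^{\frac{2s}{2s+d-2}}=(\log n/n)^{3/d}.$$

We ask how much of this loss is forced by the creases. Unlike those of the Z manifold, our faces may be curved and arbitrarily thin, and they may meet tangentially. We study two problems: (I) **geometric estimation** of $\mathcal M$, penalizing both missed and spurious parts; (II) **sparse encoding** of new samples, with the error criterion of [1].

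For (I) we consider closed manifolds that are locally Lipschitz graphs made of $m$ smooth sheets. Creases and corners cost only a constant in $L^p$ for $p<d$, which includes the squared error when $d\ge3$. For $p>d$ and $m\ge3$ they cost a power of $n$. We identify that power when the slopes are at most $1/2$ or $m\ge d+2$. For (II), given bounds on the class parameters, we raise the exponent $3/d$ to $4/d$ with the sparsity and the order of construction cost of GMRA.

There are two main tools. A Monge–Ampère estimate shows that most points lie in a large ellipsoid over which $\mathcal M$ is nearly flat. A rigidity lemma shows that two polyhedral graphs with few faces cannot differ only on a set that is thin in many directions.

## II. Geometric Estimation of Piecewise Smooth Manifolds

For $C^2$ manifolds with reach bounded below, the minimax Hausdorff rate is $(\log n/n)^{2/d}$ [3], [4], and it improves with smoothness [5]. With a smooth boundary it becomes $(\log n/n)^{2/(d+1)}$ [6]. Unions of immersed manifolds, which cross rather than end at creases, are treated in [7]. Piecewise regular sets are estimated as varifolds, in a weak metric, in [8]. For functions of one variable, isolated kinks are known to be compatible with second-order interpolation [9]. We are not aware of earlier minimax rates for manifolds with creases and corners.

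We write $A\lesssim B$ when $A\le CB$, with $C$ depending only on $d$, $p$ and the parameters $m,L,V,\kappa$ below. The same convention applies to $\asymp$, $O(\cdot)$ and constants $c,C$. Lebesgue measure is $|\cdot|$, Hausdorff measure is $\mathcal H^d$, and derivatives are measured in operator norm. Throughout, $n$ is sufficiently large.

### A. Model class and minimax rates

A map $f$ from a convex subset of $\mathbb R^d$ to a Euclidean space belongs to $\mathcal S_m(L)$ if it is continuous and
$$f(u)\in\{g_1(u),\dots,g_m(u)\}\quad\text{for all }u,$$
where the **sheets** $g_i$ are $C^2$ maps on $\mathbb R^d$ with $\|Dg_i\|,\|D^2g_i\|\le L$. These are the continuous selections of nonsmooth analysis [10].

We will use the following *chain property*. If $m$ closed sets cover a segment, the segment can be traversed in at most $m$ forward steps, each having both endpoints in one set. Indeed, from each position jump to the last point of any set containing it, going as far as possible. In particular, maps in $\mathcal S_m(L)$ are $L$-Lipschitz.

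A compact connected set $\mathcal M\subset\mathbb R^D$ is in the **model class $\mathcal Z_m$** if $\mathcal H^d(\mathcal M)\le V$ and, for each $x\in\mathcal M$,
$$\mathcal M\cap B(x,1)=\Gamma_f\cap B(x,1).$$
Here $\Gamma_f$ is the graph of a map $f:T\to T^\perp$ in $\mathcal S_m(L)$, and both $f$ and the $d$-dimensional subspace $T$ may depend on $x$. The measure $\rho$ has density in $[1/V,V]$ with respect to $\mathcal H^d$ on $\mathcal M$.

*Example:* the boundary of a convex polytope in $\mathbb R^{d+1}$ with $m$ facets is in $\mathcal Z_m$ after a dilation, for suitable $L,V$. So is its image under a smooth diffeomorphism.

We measure the error by
$$\Delta_p(\mathcal M,\widehat{\mathcal M})^p:=\int_{\mathcal M}\operatorname{dist}(x,\widehat{\mathcal M})^p\,d\mathcal H^d+\int_{\widehat{\mathcal M}}\operatorname{dist}(x,\mathcal M)^p\,d\mathcal H^d,$$
and $\Delta_\infty$ is the Hausdorff distance. A fine finite grid would make both integrals small. For $p<\infty$ we therefore require estimators to be compact sets with
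$$\mathcal H^d(\widehat{\mathcal M}\cap B(x,t))\ge\kappa t^d\qquad(x\in\widehat{\mathcal M},\ t\le1).\tag{1}$$
Here $\kappa>0$ is any fixed constant small enough that all members of $\mathcal Z_m$ qualify. The minimax risks are
$$R_p:=\inf_{\widehat{\mathcal M}}\sup_{\mathcal M,\rho}(\mathbb E\Delta_p^p)^{1/p},\qquad R_\infty:=\inf_{\widehat{\mathcal M}}\sup_{\mathcal M,\rho}\mathbb E\Delta_\infty .$$

**Theorem 1:** *Let $d,m\ge2$, $D>d$, $L>0$ and $V\ge V_0(d,L)$. Put $J:=\min(m-2,d)$.*

*(a) For $1\le p<d$, $\;R_p\asymp n^{-2/d}$.*

*Suppose in addition that $L\le1/2$ or $m\ge d+2$. Then:*

*(b) For $d\le p<\infty$,*
$$n^{-\gamma}\lesssim R_p\lesssim n^{-\gamma}\log^2n,\qquad\gamma:=\frac{2}{d+J}\Big(1+\frac Jp\Big).$$

*(c) If $m\le d+1$, then*
$$R_\infty\asymp\Big(\frac{\log n}{n}\Big)^{\frac2{d+m-2}}.$$
*If $m\ge d+2$, then $n^{-1/d}\lesssim R_\infty\lesssim(\log n/n)^{1/d}$.*

*All lower bounds hold for every $L>0$. The upper bounds are attained by any $\widehat{\mathcal M}\in\mathcal Z_m$ containing $X_n$.*

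Part (c) interpolates between the smooth and the Lipschitz rates. The second sheet is free, the third costs as much as a boundary, and each further sheet adds one to the denominator until it reaches $2d$. We do not know whether the slope restriction can be removed, and we do not determine the remaining logarithms.

Estimation by an arbitrary interpolant was used for smooth manifolds in [11]. Our proof is unchanged if $\widehat{\mathcal M}$ only passes within $n^{-2}$ of each sample. It can therefore be chosen measurably from a countable dense subfamily of $\mathcal Z_m$.

The upper bounds are proved in this section and the lower bounds in Section IV.

### B. Ellipsoids adapted to the creases

Let $Q\subset\mathbb R^d$ be a cube of side $\asymp1$. Write $Q^r$ for the set of its points at distance at least $r^2$ from $\partial Q$. A smooth map is affine up to $O(r^2)$ on balls of volume $\asymp r^d$. For piecewise smooth maps this remains true in an averaged sense, with ellipsoids in place of balls. The construction is inspired by Dikin ellipsoids [12] and by Macbeath regions in cap coverings [13].

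**Lemma 1:** *Let $f\in\mathcal S_m(L)$ on $Q$ and $0<r\le1$. Each $u\in Q^r$ is the center of an ellipsoid $E_r(u)\subset Q\cap B(u,r)$ on which $f$ is within $O(r^2)$ of an affine map, and*
$$\int_{Q^r}|E_r(u)|^{-2}\,du\lesssim r^{-2d}.\tag{2}$$

*Proof:* Put $a=r^2$. Let $\mathcal G$ consist of the differences $g_i-g_j$, $i<j$, and the $2d$ affine functions giving the distances to the faces of $Q$. Define
$$H(u):=I+\sum_{G\in\mathcal G}\frac{a\,DG(u)^TDG(u)}{(a+\|G(u)\|)^2},\qquad E_r(u):=\{u+w:\ w^TH(u)w\le c^2a\}.$$
On this ellipsoid $\|w\|\le cr$ and $\|DG(u)w\|\le c(a+\|G(u)\|)$. For small $c$, Taylor's formula gives
$$\|G(u+w)-G(u)\|\le\tfrac12(a+\|G(u)\|).\tag{3}$$
Applied to the distances to the faces, (3) shows that $E_r(u)\subset Q$.

If $G=g_i-g_j$ vanishes somewhere in $E_r(u)$, then (3) gives $\|G(u)\|\le a$, and hence $\|G\|\le2a$ on $E_r(u)$. The nonempty closed sets $\{f=g_i\}\cap E_r(u)$ cover a connected set, so their intersection graph is connected. Thus $f$ is within $2ma$ of a single sheet on $E_r(u)$. That sheet is within $O(a)$ of its affine Taylor polynomial.

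Since $|E_r(u)|^{-2}\asymp r^{-2d}\det H(u)$, it remains to bound $\int_Q\det H$. The function $\psi(y)=\|y\|-a\log(1+\|y\|/a)$ is $C^2$, with
$$\nabla\psi(y)=\frac{y}{a+\|y\|},\qquad D^2\psi(y)\succeq\frac{a}{(a+\|y\|)^2}\,I.$$
Place the origin in $Q$ and set
$$\Phi(u):=(1+Lm^2)\|u\|^2+\sum_{G\in\mathcal G}\psi(G(u)).$$
Because $\|\nabla\psi\|\le1$, the quadratic term absorbs the terms containing $D^2G$, so $D^2\Phi\succeq H$. The map $\nabla\Phi$ is therefore injective. It is also bounded on $Q$, independently of $a$. Hence
$$\int_Q\det H\le\int_Q\det D^2\Phi=|\nabla\Phi(Q)|\lesssim1.\qquad\blacksquare$$

**Lemma 2:** *There is $c_*=c_*(d)>0$ with the following property. Let $E$ be an ellipsoid, and let $Y\subset E$ meet every ellipsoid in $E$ of volume at least $(c_*/q)^d|E|$. If vector-valued affine maps $\ell_1,\dots,\ell_q$ satisfy $\min_i\|\ell_i\|\le\varepsilon$ on $Y$, with $\varepsilon>0$, then $\sup_E\|\ell_i\|\lesssim q\varepsilon$ for some $i$.*

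*Proof:* We may take $E$ to be the unit ball. Suppose every supremum exceeds $Kq\varepsilon$, where $K\ge2$. If $\{\|\ell_i\|\le\varepsilon\}$ meets $E$, then $\|D\ell_i\|\ge Kq\varepsilon/4$, so this set lies in a slab of width $8/(Kq)$.

Enlarge these slabs by $c_*/q$ on each side. For $K$ large and $c_*$ small, their total volume in $E$ is less than $|B(0,1/2)|$. Some ball of radius $c_*/q$ in $E$ then misses $Y$, a contradiction. ∎

Now suppose that each of $n$ independent trials may produce a **base point** in $Q$, with sub-probability density $\gtrsim1$. Call $u\in Q^r$ **$(r,q)$-regular** for $f$ if the base points meet every ellipsoid in $E_r(u)$ of volume at least $(c_*/q)^d|E_r(u)|$.

**Lemma 3:** *(i) For each $A>0$ there is $K$ such that, with probability at least $1-n^{-A}$, every ellipsoid in $Q$ of volume at least $K\log n/n$ contains a base point.*

*(ii) If $r\le1$ and $\tau:=rn^{1/d}\ge2$, then*
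$$\mathbb E\sup_{f\in\mathcal S_m(L)}\big|\{u\in Q^r\text{ not $(r,q)$-regular for }f\}\big|\lesssim q^{2d}\tau^{-2d}\log^2\tau.\tag{4}$$

*Proof:* Fix a ball of radius $r$. An ellipsoid of volume at least $v$ inside it has all semi-axes $\gtrsim v/r^{d-1}$. It therefore contains a simplex of volume $\gtrsim v$ with vertices on a fixed grid of mesh $cv/r^{d-1}$. By a union bound, the probability that some such ellipsoid contained in $Q$ has no base point is at most
$$C(r^d/v)^{d(d+1)}e^{-cnv}.$$
Taking a ball that contains $Q$ gives (i).

For (ii), take $v=K\log\tau/n$ with $K$ large. Let $U$ be the set of $u\in Q$ for which $Q\cap B(u,r)$ contains an empty ellipsoid of volume at least $v$. This set does not depend on $f$, and $\mathbb E|U|\lesssim\tau^{-2d}$. An irregular point outside $U$ has $|E_r(u)|<(q/c_*)^dv$. By (2), such points have measure $\lesssim q^{2d}v^2r^{-2d}$, which gives (4). ∎

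### C. Rigidity of polyhedral graphs

A *max–min combination* of affine functions $\ell_1,\dots,\ell_m$ is a function $\max_k\min_{i\in I_k}\ell_i$. The next lemma is a stable version of Ovchinnikov's representation theorem [14].

**Lemma 4:** *Let $f$ be continuous and real-valued on a ball, with $\min_i|f-\ell_i|\le\varepsilon$ and $\varepsilon>0$. Then $f$ is within $\varepsilon':=(2m+2)\varepsilon$ of a max–min combination of $\ell_1,\dots,\ell_m$.*

*Proof:* We claim that for any $x,y$ in the ball, some $i$ satisfies
$$\ell_i(x)\ge f(x)-\varepsilon',\qquad\ell_i(y)\le f(y)+\varepsilon'.$$
This is clear if $x=y$. Otherwise restrict to the segment from $x$ to $y$. Subtract a common affine function so that $f(x)=A:=(2m+1)\varepsilon$ and $f(y)=0$. Choose a subsegment on which $f$ passes from $A$ to $0$ while staying in $[0,A]$.

Consider the $\ell_i$ that come within $\varepsilon$ of $f$ on this subsegment. If all were increasing, the chain property would bound the descent of $f$ by $2m\varepsilon<A$. So one is nonincreasing, and it takes a value in $[-\varepsilon,A+\varepsilon]$ there. It satisfies the claim.

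Put $I(x)=\{i:\ell_i(x)\ge f(x)-\varepsilon'\}$. The function $\max_x\min_{i\in I(x)}\ell_i$ is at least $f-\varepsilon'$ by definition, and at most $f+\varepsilon'$ by the claim. ∎

Call a continuous real function $P$ **conic at $z$** if $P(z+tw)-P(z)=t(P(z+w)-P(z))$ for all $w$ and all $t>0$. Differences of conic functions obey a maximum principle, wherever their vertices lie.

**Lemma 5:** *Let $P_1,P_2$ be conic at $z_1,z_2$ in a Euclidean space of positive dimension, and let $F=P_1-P_2$. If $|F|\le\varepsilon$ on $\{1\le\|u\|\le30\}$, then $|F|\le200\varepsilon$ on $\{\|u\|\le1\}$.*

*Proof:* Let $S=\max_{\|u\|\le30}|F|$ and suppose $S>\varepsilon$. Move the origin to a maximizer. Then $|F|\le S$ for $\|u\|\le29$, and $|F|\le\varepsilon$ for $2\le\|u\|\le29$. By symmetry assume $\|z_2\|\le\|z_1\|$.

Let $s_1,s_2$ be such that $t_1=1-s_1$, $t_2=1-s_2$ and $t_3=1-s_1-s_2$ are positive. Put
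$$y_1=-\frac{s_1z_1}{t_1},\qquad y_2=-\frac{s_2z_2}{t_2},\qquad y_3=-\frac{s_1z_1+s_2z_2}{t_3}.$$
We have $t_1(y_1-z_1)=-z_1$ and $t_3(y_3-z_1)=t_2(y_2-z_1)$, and the same relations with the indices $1,2$ exchanged. Also $t_1+t_2-t_3=1$. It follows that each $P_i$, and hence $F$, satisfies
$$F(0)=t_1F(y_1)+t_2F(y_2)-t_3F(y_3).\tag{5}$$
There are three cases.

- If $z_1=0$, then $z_2=0$ and $F(0)=2F(y)-F(2y)$. Taking $\|y\|=2$ gives $S\le3\varepsilon$.
- If $\|z_2\|\ge100$, choose $\|s_iz_i\|=5$, with signs such that $\langle s_1z_1,s_2z_2\rangle\ge0$. All $t_i$ lie in $[0.9,1.1]$ and all $\|y_i\|$ in $[4,12]$. Thus (5) gives $S\le4\varepsilon$.
- Otherwise choose $t_1=\|z_1\|/(\|z_1\|+10)$ and $s_2=t_1/100$. Then $\|y_1\|=10$ and $\|y_2\|\le2$, while $y_3=(y_1-z_2/100)/0.99$ has norm in $[9,12]$. Now (5) gives $S\le2t_1\varepsilon+(1-t_1/100)S$, so $S\le200\varepsilon$. ∎

**Lemma 6:** *Let $2\le m\le d+1$ and $\nu:=d+2-m$. Let each of $P_1,P_2$ be a max–min combination of $m$ affine functions on $\mathbb R^d$ with affinely independent gradients. Then every ball $B(u_0,r)$ contains a flat $\nu$-dimensional disc of radius $cr$ on which*
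$$|P_1-P_2|\ge|P_1(u_0)-P_2(u_0)|/300,$$
*where $c=c(d,m)>0$.*

*Proof:* Normalize so that $u_0=0$, $r=1$ and $|P_1(0)-P_2(0)|=1$. The $m$ affine functions defining $P_i$ all agree on a flat $Z_i$ of dimension $\nu-1$, and $P_i$ is conic at every point of $Z_i$.

The set $W=\{|P_1-P_2|\ge1/300\}\cap B(0,1)$ is a union of at most $N=N(d,m)$ convex sets. Suppose none contains a $\nu$-disc of radius $c$. By John's ellipsoid theorem, each lies within $dc$ of a flat of dimension $\nu-1$.

Choose a linear subspace $\Sigma$ of codimension $\nu-1$ that meets $Z_1$ and $Z_2$ and makes an angle at least $\theta(d,N)>0$ with each of these flats. A random subspace does so with positive probability; for $\nu=1$ take $\Sigma=\mathbb R^d$. Then $W\cap\Sigma$ is a union of at most $N$ sets of diameter $O(c)$.

For small $c$, each of these sets meets at most one of the annuli
$$\{u\in\Sigma:\ 60^{-i}\le\|u\|\le30\cdot60^{-i}\},\qquad1\le i\le N+1.$$
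So one annulus misses $W$. The restrictions of $P_1,P_2$ to $\Sigma$ are conic, and Lemma 5, rescaled, gives $1\le200/300$. This is a contradiction. ∎

### D. Proof of the upper bounds in Theorem 1

**1. Reduction to charts.** Put $c_0=1/(4(1+L)\sqrt d)$ and $c_1=c_0/(8(1+L))$. Fix a $c_1/4$-net $\{\xi_k\}$ of $\mathcal M$, which has $O(1)$ points. At $\xi_k$ take a graph representation $f:T\to T^\perp$, and let $\phi(u)=u+f(u)$ on the cube $Q_k\subset T$ of side $c_0$ centered at $u_k=\operatorname{Proj}_T\xi_k$. Then $\phi(Q_k)\subset\mathcal M\cap B(\xi_k,1/4)$. The images of the concentric half-cubes $Q_k'$ cover $\mathcal M$. The base points in $Q_k$ are the preimages of the samples.

We work on the event of Lemma 3(i) for all charts, with $A$ large. Its complement is negligible: $\mathcal M$ and $\widehat{\mathcal M}$ intersect, and connectedness, (1) and the volume bound give them bounded diameter. On this event the sample is $\delta$-dense in $\mathcal M$, with $\delta\asymp(\log n/n)^{1/d}$.

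Take a representation $\hat f:\widehat T\to\widehat T^\perp$ of $\widehat{\mathcal M}$ at a sample within $\delta$ of $\xi_k$. On $Q_k$ define
$$\chi:=\operatorname{Proj}_{\widehat T}\phi,\qquad F_k:=\phi-\chi-\hat f\circ\chi.$$
Then $F_k\in\mathcal S_{m^2}(C)$ and $F_k$ vanishes at the base points, so $\|F_k\|\lesssim\delta$. The Lipschitz map $\phi-F_k$ takes values in $\widehat{\mathcal M}$.

We claim that this map sends $Q_k'$ onto a set containing $\widehat{\mathcal M}\cap B(\xi_k,c_1)$. We have
$$\|u-u'\|\le(1+L)\|\chi(u)-\chi(u')\|+C\delta.$$
So on the sphere $\|w\|=c_0/4$, the maps $w\mapsto\chi(u_k+w)-\chi(u_k-sw)$, $0\le s\le1$, have norm greater than $c_1$. The map with $s=1$ is odd, so by Borsuk's theorem all have odd degree. Taking $s=0$ shows that $\chi(Q_k')$ contains the ball of radius $c_1$ about $\chi(u_k)$ in $\widehat T$. This proves the claim.

Consequently, any point of $\widehat{\mathcal M}$ within $c_1/2$ of $\mathcal M$ is within $O(\delta)$ of it. By connectedness this holds for all of $\widehat{\mathcal M}$, which is therefore covered by the sets $(\phi-F_k)(Q_k')$. The area formula gives
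$$\Delta_p\lesssim\max_k\|F_k\|_{L^p(Q_k')},\qquad1\le p\le\infty.\tag{6}$$

**2. The range $p<d$.** Let $2n^{-1/d}\le r\le c$, with $c$ so small that $Q_k'\subset Q_k^r$. At an $(r,1)$-regular point $u$ for $F_k$, apply Lemma 2 to the affine approximation from Lemma 1. It gives $\|F_k(u)\|\lesssim r^2$. The bound (4) is uniform in the map, so it applies to the data-dependent $F_k$:
$$\mathbb E\big|\{u\in Q_k':\|F_k(u)\|>Cr^2\}\big|\lesssim\tau^{-2d}\log^2\tau.\tag{7}$$
Summing over dyadic $\tau\ge2$ yields
$$\mathbb E\Delta_p^p\lesssim n^{-2p/d}\sum_\tau\tau^{2p-2d}\log^2\tau\lesssim n^{-2p/d}.$$

**3. Hausdorff distance.** We show that
$$\sup_{Q_k'}\|F_k\|\lesssim a_n:=(\log n/n)^{2/(d+J)}.\tag{8}$$
For $m\ge d+2$ this is the bound $\|F_k\|\lesssim\delta$. So let $m\le d+1$ and $L\le1/2$, and put $\theta=\arctan(1/2)$.

For a unit vector $e\in T$, the chord from $\phi(u_k)$ to $\phi(u_k+c_0e/4)$ makes an angle at most $\theta$ with $e$. Its endpoints are within $O(\delta)$ of $\Gamma_{\hat f}$, so it makes an angle at most $\theta+O(\delta)$ with $\widehat T$. The largest principal angle between $T$ and $\widehat T$ is thus at most $2\theta+O(\delta)$.

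Every chord of $\Gamma_{\hat f}$, and of the graph of each of its sheets, then makes an angle at most $3\theta+O(\delta)<80^\circ$ with $T$. Projection to $T$ is bi-Lipschitz on these graphs, and it is onto by invariance of domain. By the inverse function theorem, $\Gamma_{\hat f}=\Gamma_{\tilde f}$ for some $\tilde f:T\to T^\perp$ in $\mathcal S_m(C)$. The difference $f-\tilde f$ vanishes at the base points, and $\|F_k\|\lesssim\|f-\tilde f\|\lesssim\delta$ on $Q_k$.

Fix $u_0\in Q_k'$ with $a:=\|f(u_0)-\tilde f(u_0)\|>0$, and take the scalar components of $f$ and $\tilde f$ along this difference. Put $r=\eta\sqrt a$, for a small constant $\eta$. Linearize their sheets at $u_0$, and perturb slightly so that each family of $m$ gradients is affinely independent. Lemma 4 gives max–min combinations $P_1,P_2$ within $C\eta^2a$ of the two components on $B(u_0,r)$.

For small $\eta$, Lemma 6 now yields a disc of dimension $\nu=d-J$ and radius $\asymp\sqrt a$ on which $\|f-\tilde f\|\gtrsim a$. By the Lipschitz bound, the same holds on the $ca$-neighborhood of the disc. This neighborhood lies in $Q_k$, has no base point, and contains an ellipsoid of volume
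$$\gtrsim a^{\nu/2}a^{d-\nu}=a^{(d+J)/2}.$$
Hence $a^{(d+J)/2}\lesssim\log n/n$. This proves (8) and, by (6), the upper bounds in (c).

**4. The range $d\le p<\infty$.** By (8), only the $O(\log n)$ dyadic scales with $r^2\lesssim a_n$ contribute. Since $r^{2p}\tau^{-2d}=n^{-2}r^{2(p-d)}$, summing (7) gives
$$\mathbb E\Delta_p^p\lesssim n^{-2p/d}+n^{-2}a_n^{p-d}\log^3n\lesssim(\log n/n)^{p\gamma}\log n.$$
As $\gamma\le1$, the upper bound in (b) follows. ∎

## III. Multiscale Sparse Encoding

The interpolant of Theorem 1 does not come with an algorithm. For problem (II) we give one, on a class that also allows boundaries and crossings. Suppose that $\operatorname{supp}\rho$ has diameter at most $V$, and that $\rho$ is a sum of at most $m$ measures $\phi_\#(w\,du)$, where on $Q=[0,1]^d$
$$\phi\in\mathcal S_m(L),\qquad\|\phi(u)-\phi(u')\|\ge\|u-u'\|/L,\qquad1/V\le w\le V.\tag{9}$$
This includes the volume measure on the Z manifold. With different constants it also includes every measure of Section II, as one sees by sharing $\rho$ equally among overlapping charts.

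GMRA fits one plane per cell. Algorithm 1 instead covers the samples in a ball by a few thin slabs, found by random sampling as in RANSAC [15]. All scales are kept, since a thin face may contain enough samples only at a coarse scale. The constants $K,K'$ are chosen sufficiently large, in this order, in terms of $d$ and $L$, and $\alpha:=m^{-2(d+2)}/(2d+4)$.

> **Algorithm 1** Multiscale slab covering
>
> **Input:** $X_n$: data; $d,m,L$: class parameters
>
> **Output:** $\widehat{\mathcal P}$: piecewise affine projector
>
> 1: For each dyadic $r\in[n^{-1/d},1]$, construct a maximal $r$-separated subset of $X_n$.
>
> 2: For each of its points $z$, set $Y\leftarrow X_n\cap B(z,Kr)$ and repeat step 3 until $Y$ is empty.
>
> 3: Draw $d+1$ points of $Y$ uniformly with replacement, and let $\Pi$ be their affine span. If at least $\alpha\,\#Y$ points of $Y$ are within $K'r^2$ of $\Pi$, delete them and store $\Pi$ with the ball $B(z,Kr)$.
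>
> 4: Let $\widehat{\mathcal P}x$ be the projection of $x$ on the nearest candidate. The candidates are the planes stored with balls containing $x$, together with one fixed stored plane.

The point $\widehat{\mathcal P}x$ is an affine combination of $d+1$ samples, so its code in the dictionary $X_n$ is $(d+1)$-sparse.

**Theorem 2:** *Under the assumptions above, Algorithm 1 stores $O(n)$ planes and runs in expected time $O(Dn\log n)$. For $1\le p<d$,*
$$\mathbb E\int\|x-\widehat{\mathcal P}x\|^p\,d\rho\lesssim n^{-2p/d}.$$
*In particular, $\mathrm{MSE}\lesssim n^{-4/d}$ for $d\ge3$.*

*Proof:* **Computational complexity.** The preimage of $B(z,Kr)$ under each $\phi$ has diameter $O(r)$. By Taylor's formula, $Y$ lies within $\varepsilon=O(r^2)$ of a union of $m^2$ planes of dimension $d$. One of them accounts for a fraction at least $m^{-2}$ of $Y$.

Among any $d+2$ points within $\varepsilon$ of a $d$-plane, one is within $(d+2)\varepsilon$ of the affine span of the others. To see this, normalize an affine dependence among their projections by its largest coefficient. By exchangeability, step 3 captures an expected fraction at least $2\alpha$ of $Y$, so it succeeds with probability at least $\alpha$.

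A ball initially containing $N$ samples therefore costs $O(DN)$ in expectation and stores $O(\log 2N)$ planes. At scale $r$ there are $O(r^{-d})$ balls, and each sample lies in $O(1)$ of them. The nets and balls can be computed from those of the previous scale with $O(1)$ distance evaluations per sample, as for cover trees [16]. Each scale thus costs $O(Dn)$. Since $\log2N\lesssim\sqrt N$, the Cauchy–Schwarz inequality bounds the total number of planes by $C\sum_r\sqrt{nr^{-d}}\lesssim n$.

**Approximation error.** Fix one of the maps $\phi$. Its base points are the parameters of the samples drawn from that component of $\rho$. Let $x=\phi(u)$ with $u$ uniform on $Q$, and let $r\le1/2$ be dyadic with $\tau=rn^{1/d}\ge2$. The point
$$u':=(1-2r^2)u+r^2(1,\dots,1)$$
is uniform on $Q^r$, and $\|\phi(u')-x\|\lesssim r^2$.

By Markov's inequality, $B(x,2Kr)$ contains at most $\tau^{3d}$ samples, except with probability $O(\tau^{-2d})$. In that case every ball of scale $r$ containing $x$ stores at most $q:=\lceil C\log\tau\rceil$ planes. By (4), $u'$ is $(r,q)$-regular for $\phi$, except with probability $O(\tau^{-2d}\log^{2d+2}\tau)$.

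Suppose both events occur. Then $\phi(E_r(u'))$ contains a sample, which is within $r$ of a net point $z$. For large $K$, the ball $B(z,Kr)$ contains both $x$ and $\phi(E_r(u'))$. Let $\ell$ be the affine approximation of $\phi$ on $E_r(u')$. At every base point of this ellipsoid, one of the affine maps $\ell-\operatorname{Proj}_\Pi\circ\,\ell$, with $\Pi$ stored with this ball, has norm $O(r^2)$. Lemma 2 gives $\|x-\widehat{\mathcal P}x\|\lesssim qr^2$. Therefore
$$\mathbb P\big\{\|x-\widehat{\mathcal P}x\|>Cn^{-2/d}\tau^2\log\tau\big\}\lesssim\tau^{-2d}\log^{2d+2}\tau.$$
The error never exceeds $V$, because every plane contains a sample. Summing over the scales and the components proves the theorem. ∎

## IV. Examples

The following manifolds prove the lower bounds in Theorem 1. These bounds concern the two-sided error $\Delta_p$. We claim no lower bound for the one-sided error of Theorem 2.

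**Hidden ridges.** Fix a smooth closed connected hypersurface $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ containing a flat disc about the origin of $\mathbb R^d\times\{0\}$. After a large dilation, it has one-sheet graph representations with constant $L$ and coincides with this plane in $B(0,10d)$.

Let $j\in\{0,J\}$ and write $u=(u',u'')\in\mathbb R^j\times\mathbb R^{d-j}$. For $j\ge1$, let the unit vectors $e_0,\dots,e_j$ be the vertices of a regular simplex centered at the origin of $\mathbb R^j$, and put
$$\sigma(u'):=\max_i\langle e_i,u'\rangle\asymp\|u'\|.$$
For $j=0$ put $\sigma=0$. Let $\beta:\mathbb R^{d-j}\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. For small $r$, choose $N\asymp r^{j-d}$ points $z_k\in[0,1]^{d-j}$ that are $4r$-separated. When $j=d$, this means $N=1$ and $\beta=1$.

For $\omega\in\{0,1\}^N$, obtain $\mathcal M_\omega$ by replacing the flat disc with the graph of
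$$f_\omega(u):=c_2\max\Big\{0,\ r^2\sum_k\omega_k\beta\Big(\frac{u''-z_k}{r}\Big)-\sigma(u')\Big\}.$$
This function has at most $j+2\le m$ sheets, and it belongs to $\mathcal S_m(L)$ for a small constant $c_2$. Let $\rho_\omega$ be the vertical lift of the normalized volume measure of $\mathcal M_0$. The pair $(\mathcal M_\omega,\rho_\omega)$ is in the model once $V\ge V_0(d,L)$.

Ridge $k$ has height $c_2r^2$ and lies over
$$U_k:=\{\sigma(u')\le r^2,\ \|u''-z_k\|\le r\},\qquad|U_k|\asymp r^{d+j}.$$
Draw $\omega$ uniformly, and generate the data by lifting independent uniform points of $\mathcal M_0$. If none of these points falls in $U_k$, the data do not depend on $\omega_k$.

**Integrated error.** Put $b=c_2r^2/8$. On ridge $k$ choose $\gtrsim r^{d+j}/b^d$ points that are $4b$-separated and have height at least $4b$. The open balls of radius $2b$ about the chosen points, over all $k$, are disjoint. For any $\widehat{\mathcal M}$ satisfying (1), each chosen point $x$ on ridge $k$ falls into one of two cases.

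- If $\operatorname{dist}(x,\widehat{\mathcal M})\ge b$, then for $\omega_k=1$ the set $\mathcal M_\omega\cap B(x,b/2)$ contributes $\gtrsim b^{p+d}$ to $\Delta_p^p$.
- Otherwise some $y\in\widehat{\mathcal M}$ is within $b$ of $x$. For $\omega_k=0$, the set $\widehat{\mathcal M}\cap B(y,b)$ is at distance at least $2b$ from $\mathcal M_\omega$. By (1), it contributes $\gtrsim b^{p+d}$.

Take $r=n^{-1/(d+j)}$, so that each $U_k$ is empty with probability $\gtrsim1$. Averaging over $\omega_k$ on that event and summing over $k$ gives
$$\mathbb E\Delta_p^p\gtrsim Nr^{d+j}b^p\asymp r^{2p+2j}=n^{-2(p+j)/(d+j)}.$$
The choices $j=0$ and $j=J$ give the lower bounds in (a) and (b).

**Hausdorff error.** Take $j=J$. Flipping one $\omega_k$ moves the manifold by $\asymp r^2$ in Hausdorff distance. Conditionally on some $U_k$ being empty, every estimator therefore has expected error $\gtrsim r^2$. If $J=d$, the choice $r=n^{-1/(2d)}$ gives $R_\infty\gtrsim n^{-1/d}$.

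If $J<d$, choose $r^{d+J}=c\log n/n$. Each $U_k$ is empty with probability at least $n^{-Cc}$, while $N$ exceeds a fixed positive power of $n$. For small $c$, the expected number of empty sets tends to infinity. The events are pairwise negatively correlated, so by Chebyshev's inequality some $U_k$ is empty with probability tending to one. Hence $R_\infty\gtrsim(\log n/n)^{2/(d+J)}$. This completes the proof of Theorem 1. ∎
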